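\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\san}[1]{\mathsf{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Error Exponents of Zero-Rate Hypothesis Testing with Two Encoders for Arbitrary Finite Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trade-off between the two error exponents of zero-rate hypothesis testing with two separate encoders is determined for every pair of memoryless sources on finite alphabets, with no condition on their supports. It is given by the Han-Kobayashi minimization restricted to a union of two faces of the probability simplex. It can be strictly better than the trade-off attainable from the marginal types, and it need not be convex or continuous. The optimal scheme uses $O(n^{2/3}\log n)$ bits for $n$ observations. The converse is proved by counting the zeros of a determinant, and it remains valid for encoders that send $o(n)$ qubits and share maximally entangled states of any dimension. For positive distributions whose projected relative entropy density has nonzero variance, it is also shown that Watanabe's second-order exponent cannot be improved by interactive schemes with $o(\sqrt n)$ qubits and arbitrary finite-dimensional entanglement.
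\end{abstract}

\section{Introduction}

Suppose that a tester sees an i.i.d. sequence on a finite alphabet and has to decide between $P$ and $Q$. If the type I error probability must decay with exponent $r>0$, then the largest type II exponent is $\inf\{D(\bar P\|Q):D(\bar P\|P)<r\}$ \cite{Hoeffding,CK}. This formula needs no assumption on the supports of $P$ and $Q$, because the type of the sequence is a sufficient statistic.

In the multiterminal problem of Ahlswede-Csisz\'ar \cite{AC} and Han \cite{Han}, the hypotheses are joint distributions of a pair $(X,Y)$. In its zero-rate version, one encoder sees $X^n$, another sees $Y^n$, and each sends $o(n)$ bits to a decoder. The role of the relative entropy is then taken over by the projected relative entropy
\begin{align}\label{eq:E}
E(\bar P\|Q):=\min\big\{D(\tilde P\|Q):\tilde P_X=\bar P_X,\ \tilde P_Y=\bar P_Y\big\}.
\end{align}
When $Q$ is positive, $E(P\|Q)$ is the Stein exponent \cite{Han,SP}; its geometry was described by Amari-Han \cite{AH}. Han-Kobayashi \cite{HK} showed that the marginal types suffice to attain the trade-off
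\begin{align}\label{eq:HK}
F_{\mathtt{HK}}(r):=\inf\big\{E(\bar P\|Q):E(\bar P\|P)<r\big\},
\end{align}
and this is optimal when the distributions are positive \cite{HA}. For positive distributions, Watanabe \cite{Watanabe} attained \eqref{eq:HK} with a Neyman-Pearson-like test and found the second-order exponent of symmetric (type based) schemes. Katz-Piantanida-Debbah \cite{KPD} studied the zero-rate Stein exponent with interaction, and Sreekumar-Hirche-Cheng-Berta \cite{SHCB} studied it for quantum states.

Unlike the centralized theory, this theory depends on the supports. The Stein formula can fail when the supports are disjoint \cite[Remark 2]{Han}, and a relaxation of positivity for that formula was given in \cite{UK}. Zeros arise whenever a hypothesis imposes a hard constraint between the two observations, such as bounded noise. To our knowledge, the exponent trade-off of the two-encoder problem has not been determined for general supports.

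In this paper, we determine it. Call a symbol $x$ \emph{decisive} if there is no $y$ for which $(x,y)$ is possible under both hypotheses, and define decisive symbols $y$ in the same way. Let $\cF_1$ be the set of joint distributions under which $X$ is never decisive, and let $\cF_2$ be the corresponding set for $Y$. We prove that, for all $P$ and $Q$ on finite alphabets and all $r>0$, the optimal type II exponent is
\begin{align}\label{eq:intro}
F(r)=\inf\big\{E(\bar P\|Q):\bar P\in\cF_1\cup\cF_2,\ E(\bar P\|P)<r\big\}.
\end{align}
There are hypotheses with identical marginals for which \eqref{eq:HK} is zero, while \eqref{eq:intro} shows that both error probabilities can be made $2^{-n+o(n)}$. Thus the marginal types do not, in general, contain everything that can be learned at zero rate.

The achievability of \eqref{eq:intro} rests on a coordination problem. A decisive symbol settles the test, provided that the decoder also learns the other encoder's symbol at the same position. The other encoder does not know that position, and it can disclose only $o(n)$ symbols. Disclosing fixed or random positions may miss with probability $e^{-o(n)}$, which is too large. We give a deterministic rule that never misses when both sequences contain a positive fraction of decisive symbols. The rule does not guarantee success for either encoder individually, but it guarantees success for at least one of them.

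For the converse, the blowing-up argument of \cite{SP} is unavailable, since changing one symbol may produce a pair of probability zero. We replace it by a comparison inequality between two couplings of the same marginals. The closest earlier result is the same-set hitting theorem of H\k{a}z{\l}a-Holenstein-Mossel \cite{HHM}. Its explicit bound is triply exponential in the inverse probability of the set, and so it does not cover the sets of probability $e^{-o(n)}$ that occur here. Our proof builds on the rank method of zero-error information theory \cite{Haemers,CFGLS,Blokhuis}, with the rank replaced by the order of vanishing of a determinant. It works for matrices as well as for sets, so \eqref{eq:intro} cannot be improved by $o(n)$ qubits and shared maximally entangled states.

We also obtain two results for positive distributions. First, \eqref{eq:intro} describes small positive perturbations of $(P,Q)$ at small positive rates, apart from at most two values of $r$. Second, we address the question at the end of \cite{Watanabe} about the second-order term for general schemes. When the relevant variance is nonzero, that term is unchanged for $o(\sqrt n)$ qubits, even with interaction and arbitrary finite-dimensional entanglement.

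Section \ref{sec:problem} formulates the problem and states the main theorem. Section \ref{sec:scheme} presents the new scheme, and Section \ref{sec:example} works out an example. The comparison inequality is proved in Section \ref{sec:comparison} and applied to the converse in Section \ref{sec:converse}. Section \ref{sec:positive} treats positive distributions, and Section \ref{sec:conclusion} discusses what remains open.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}

The alphabets $\cX$ and $\cY$ are finite, logarithms are natural, $[N]=\{1,\ldots,N\}$, and the infimum over an empty set is $\infty$. Sequences are written as $\bm x$ and $\bm y$, and their joint type as $\san t_{\bm x\bm y}$. Expectation under a distribution $W$ is written as $\san E_W$. The standard normal distribution function is $\Phi$. For a $d\times d$ matrix $A$, we put $\tau(A)=d^{-1}\tr A$ and denote the Frobenius norm by $\|A\|_2$. Inequalities between matrices refer to the positive semidefinite order.

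The quantity $E(\bar P\|Q)\in[0,\infty]$ depends on $\bar P$ only through its marginals, and it is at most $D(\bar P\|Q)$. It is convex in $\bar P$. It is also jointly lower semicontinuous in $(\bar P,Q)$, because $D$ is and the simplex is compact. We use the standard estimates on type classes \cite[Chapter 2]{CK}.

\subsection{Testing Schemes}

The pair $(X^n,Y^n)$ has distribution $P^n$ under $\san H_0$ and $Q^n$ under $\san H_1$, where $P$ and $Q$ are arbitrary distributions on $\cX\times\cY$. A scheme $T_n$ consists of encoders $f_1:\cX^n\to[M_1]$ and $f_2:\cY^n\to[M_2]$ and a decoder $g:[M_1]\times[M_2]\to\{\san H_0,\san H_1\}$. We write $\alpha[T_n]$ for the probability of deciding $\san H_1$ under $P^n$, and $\beta[T_n]$ for that of deciding $\san H_0$ under $Q^n$. A sequence of schemes is \emph{zero-rate} if $\log (M_1M_2)=o(n)$. For $r>0$, let
\begin{align}\label{eq:defF}
F(r):=\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\log\beta[T_n]:\{T_n\}\text{ is zero-rate},\ \liminf_{n\to\infty}-\tfrac1n\log\alpha[T_n]\ge r\Big\}.
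\end{align}

In a \emph{quantum scheme}, the observations are still classical. Each two of the three parties may share a maximally entangled state of any finite dimension, and all three may share uniform random bits. Encoder $i$ applies to its systems a quantum operation that depends on its observation, and it sends a system of dimension $M_i$. The decoder then performs a measurement. Let $F_{\san q}(r)$ be defined by \eqref{eq:defF} for this class, so that $F_{\san q}(r)\ge F(r)$.

\subsection{Symmetric Schemes}

A scheme is \emph{symmetric} if each encoder depends only on the type of its sequence. Let $F_{\san s}(r)$ be defined by \eqref{eq:defF} for this class. The Han-Kobayashi formula describes it for all supports, and we include the short argument.

\begin{proposition}\label{prop:sym}
For all $P$, $Q$ and $r>0$, we have $F_{\san s}(r)=F_{\mathtt{HK}}(r)$.
\end{proposition}
\begin{IEEEproof}
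The test of \cite{HK}, which accepts $\san H_0$ when $E(\san t_{\bm x\bm y}\|P)<r$, attains $F_{\mathtt{HK}}(r)$ by the type estimates. For the converse, let $s>F_{\mathtt{HK}}(r)$. The pairs $(\tilde P,\tilde Q)$ with equal marginals, $\tilde P\ll P$ and $\tilde Q\ll Q$ form a polytope with rational vertices. Hence some rational pair in it satisfies $D(\tilde P\|P)<r$ and $D(\tilde Q\|Q)<s$. For infinitely many $n$, both are joint types, and a symmetric scheme makes the same decision on the two type classes. For large $n$, the type I constraint forces this decision to be $\san H_0$. The type II exponent is therefore at most $s$.
\end{IEEEproof}

\subsection{Main Result}

Let $\cX_0$ and $\cY_0$ be the projections of $\supp P\cap\supp Q$ onto $\cX$ and $\cY$. The decisive symbols are those outside $\cX_0$ and $\cY_0$, respectively, and
\begin{align}
\cF_1=\{\bar P:\bar P_X(\cX_0)=1\},\qquad \cF_2=\{\bar P:\bar P_Y(\cY_0)=1\}.
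\end{align}
For $j=1,2$, let
\begin{align}
F_j(r):=\inf\big\{E(\bar P\|Q):\bar P\in\cF_j,\ E(\bar P\|P)<r\big\}.
\end{align}

\begin{theorem}\label{thm:main}
For all distributions $P,Q$ on $\cX\times\cY$ and all $r>0$,
\begin{align}
F(r)=F_{\san q}(r)=\min\{F_1(r),F_2(r)\}.
\end{align}
This exponent is attained by deterministic classical encoders with $\log(M_1M_2)=O(n^{2/3}\log n)$. The encoders do not depend on $r$, and they depend on $(P,Q)$ only through $\cX_0$ and $\cY_0$.
\end{theorem}

It follows that the best zero-rate exponent of $\alpha[T_n]+\beta[T_n]$ is
\begin{align}
\inf_{\bar P\in\cF_1\cup\cF_2}\max\big\{E(\bar P\|P),E(\bar P\|Q)\big\}.
\end{align}

\begin{remark}
If $E(\bar P\|P)$ and $E(\bar P\|Q)$ are both finite, then $\supp\bar P_X\subseteq\supp P_X\cap\supp Q_X$. Hence $F=F_{\mathtt{HK}}$ whenever $\supp P_X\cap\supp Q_X=\cX_0$, and likewise for $Y$. This covers all pairs in which one support contains the other.
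\end{remark}

\begin{remark}
Suppose that the decoder observes $Y^n$ directly. The first encoder then attains $F_1(r)$ by sending its type together with the position and value of its first decisive symbol, and Proposition \ref{prop:converse} below shows that it cannot do better. Thus Theorem \ref{thm:main} says that compressing both observations is exactly as good as the worse of the two one-sided systems. This is not automatic: for promise problems, simultaneous messages may have to be much longer than one-way messages in either direction \cite{BJKS}.
\end{remark}

\section{A Testing Scheme Based on Decisive Symbols}\label{sec:scheme}

We cut the observations into $N$ blocks. Each encoder knows which of its own blocks contain decisive symbols, and it wants to disclose a block in which the other encoder has one. The next lemma shows that one of the two can always succeed. For a fixed $0<\gamma\le1$, call a subset of $[N]$ \emph{large} if it has at least $\gamma N$ elements.

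\begin{lemma}\label{lem:meet}
Let $N\ge2$ and $w=\lceil3\sqrt{N\log N}/\gamma\rceil$. There are maps $\varphi_1,\varphi_2$ from large subsets of $[N]$ to subsets of size at most $w$ such that, for all large $\cU$ and $\cV$,
\begin{align}\label{eq:meet}
\varphi_1(\cU)\cap\cV\ne\emptyset\qquad\text{or}\qquad\varphi_2(\cV)\cap\cU\ne\emptyset.
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\Lambda=2N/(\gamma w)\le\frac23\sqrt{N/\log N}$, and note that $\Lambda^2<N$.

We begin with the usual random construction of a disperser (cf.~\cite{Sipser}). Let $\mathcal K$ be an index set with $2\log|\mathcal K|\le\gamma w$. For each index, form a set from $w$ independent uniform samples of $[N]$. With $L=\lceil\Lambda\rceil$, the probability that some large set is disjoint from $L$ members of this family is at most
\begin{align}
2^N|\mathcal K|^Le^{-\gamma wL}\le2^Ne^{-\gamma wL/2}\le(2/e)^N<1.
\end{align}
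Hence there is a family indexed by $\mathcal K$, with members of size at most $w$, such that every large set misses at most $\Lambda$ members.

We use two such families. The first, $(\mathcal J_b)$, is indexed by $b\in[N]$; this is allowed because $2\log N\le\gamma w$. The second, $(\mathcal I_a)$, is indexed by the subsets $a\subseteq[N]$ with $|a|\le\Lambda$. There are at most $(N+1)^\Lambda\le N^{2\Lambda}$ of these, and $4\Lambda\log N\le\frac83\sqrt{N\log N}\le\gamma w$, so this is also allowed.

Given a large $\cU$, let
\begin{align}
a(\cU)=\{b\in[N]:\mathcal J_b\cap\cU=\emptyset\},
\end{align}
which has size at most $\Lambda$, and put $\varphi_1(\cU)=\mathcal I_{a(\cU)}$. Given a large $\cV$, consider the union of all indices $a$ with $\mathcal I_a\cap\cV=\emptyset$. This union has at most $\Lambda^2<N$ elements. Choose $b(\cV)\in[N]$ outside it, and put $\varphi_2(\cV)=\mathcal J_{b(\cV)}$.

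If $\varphi_1(\cU)\cap\cV=\emptyset$, then $a(\cU)$ is one of the sets in that union. Thus $b(\cV)\notin a(\cU)$, which means that $\varphi_2(\cV)\cap\cU\ne\emptyset$.
\end{IEEEproof}

We now describe the scheme. Let $2\le N\le n$, and partition $[n]$ into $N$ blocks of length at most $\ell=\lceil n/N\rceil\le2n/N$. Fix an integer $1\le h\le\ell$. The choice $h=1$ suffices for Theorem \ref{thm:main}; larger values are used in Section \ref{sec:positive}.

The first encoder forms the set $\cU$ of blocks in which $\bm x$ has at least $h$ decisive symbols. It sends
\begin{itemize}
\item the type of $\bm x$ and the set $\cU$;
\item the positions and values of the first $h$ decisive symbols of each block in $\cU$;
\item if $\cU$ is large, the whole content of the blocks in $\varphi_1(\cU)$.
\end{itemize}
The second encoder forms $\cV$ from $\bm y$ and does the same, using $\varphi_2$. Since $\binom\ell h\le(e\ell/h)^h$,
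\begin{align}\label{eq:length}
\log M_1\le|\cX|\log(n+1)+N+Nh\log\frac{e\ell|\cX|}{h}+w\ell\log|\cX|,
\end{align}
and similarly for $M_2$.

Among the positions at which both symbols have been disclosed, let $n_P$ be the number whose pair lies outside $\supp P$, and let $n_Q$ be the number whose pair lies outside $\supp Q$. The decoder applies the first of the following rules that is applicable:
\begin{enumerate}
\item if $n_Q\ge h/2$, decide $\san H_0$;
\item if $n_P\ge h/2$, decide $\san H_1$;
\item decide $\san H_0$ if $E(\san t_{\bm x\bm y}\|P)<r$, and $\san H_1$ otherwise.
\end{enumerate}
Rule 3 uses only the marginal types.

To state the performance of the scheme, define, for $\delta\ge0$,
\begin{align}
\cF^\delta&:=\big\{\bar P:\bar P_X(\cX_0)\ge1-\delta\ \text{ or }\ \bar P_Y(\cY_0)\ge1-\delta\big\},\\
G_\delta(r)&:=\inf\big\{E(\bar P\|Q):\bar P\in\cF^\delta,\ E(\bar P\|P)\le r\big\}.
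\end{align}
We have
\begin{align}\label{eq:limits}
\lim_{\delta\downarrow0}G_\delta(r)=G_0(r),\qquad \inf_{r'<r}G_0(r')=\min\{F_1(r),F_2(r)\},
\end{align}
the first by compactness and lower semicontinuity, and the second by definition.

\begin{theorem}\label{thm:scheme}
Let $\delta=2\gamma+Nh/n$. Rule 3 is reached only if $\san t_{\bm x\bm y}\in\cF^\delta$, and
\begin{align}
\alpha[T_n]\le(n+1)^{|\cX||\cY|}e^{-nr},\qquad
\beta[T_n]\le(n+1)^{|\cX||\cY|}e^{-nG_\delta(r)}.
\end{align}
\end{theorem}
\begin{IEEEproof}
If $\cU$ is not large, then $\bm x$ has at most $\gamma N\ell+Nh\le\delta n$ decisive symbols. The same holds for $\cV$ and $\bm y$. So if $\san t_{\bm x\bm y}\notin\cF^\delta$, both sets are large. By \eqref{eq:meet}, some block is disclosed in full by one encoder, while the other encoder discloses $h$ decisive symbols in it. These $h$ pairs lie outside $\supp P\cap\supp Q$. Hence $n_P+n_Q\ge h$, and rule 1 or rule 2 applies.

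Under $P^n$, we have $n_P=0$ almost surely, so an error requires $E(\san t_{\bm x\bm y}\|P)\ge r$. Under $Q^n$, we have $n_Q=0$ almost surely, so an error requires $\san t_{\bm x\bm y}\in\cF^\delta$ and $E(\san t_{\bm x\bm y}\|P)<r$. The two bounds follow from $D\ge E$ and the type estimates.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability in Theorem \ref{thm:main}]
For $n\ge3$, take $h=1$, $N=\lceil n^{2/3}\rceil$ and $\gamma=1/\sqrt{\log n}$. Then \eqref{eq:length} is $O(n^{2/3}\log n)$, and $\delta\to0$. Use a threshold $r'<r$ in rule 3. By Theorem \ref{thm:scheme} and \eqref{eq:limits}, the type I exponent is at least $r'$, and the type II exponent is at least $G_0(r')\ge\min\{F_1(r),F_2(r)\}$. Letting $r'$ increase to $r$ sufficiently slowly with $n$ gives the claim.
\end{IEEEproof}

\section{Example}\label{sec:example}

Let $X=(U,S)$ and $Y=(V,T)$ be pairs of bits. The bits $U,V,S$ are independent, and $S$ is uniform. The probabilities of $U=0$ and $V=0$ are $a$ and $b$ under $\san H_0$, and $a'$ and $b'$ under $\san H_1$, all in $(0,1)$. If $U=V=0$, then $T$ is uniform and independent of $S$. Otherwise, $T=S$ under $\san H_0$ and $T=1-S$ under $\san H_1$. The decisive symbols are those with $U=1$ and those with $V=1$.

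Suppose that $\bar P\in\cF_1$ gives probability $v$ to $V=0$. Writing $D_{\san b}$ for the binary relative entropy, we obtain by data processing
\begin{align}
E(\bar P\|P)\ge\log\frac1a+D_{\san b}(v\|b),\qquad E(\bar P\|Q)\ge\log\frac1{a'}+D_{\san b}(v\|b').
\end{align}
Both are equalities when, under $\bar P$, the bit $S$ is uniform and $T$ is uniform and independent of $V$. This determines $F_1$, and $F_2$ follows by exchanging the two terminals.

First let $a=b=a'=b'=\frac12$. The hypotheses have the same marginals, so $F_{\san s}(r)=0$ for every $r>0$. In contrast,
\begin{align}
F(r)=\begin{cases}\infty,&0<r\le\log2,\\ \log2,&r>\log2.\end{cases}
\end{align}
Thus the sum of the two error probabilities can be made $2^{-n+o(n)}$ at zero rate, although no symmetric scheme makes it decay exponentially.

Next let $(a,b)=(\frac12,\frac18)$ and $(a',b')=(\frac18,\frac12)$. Put $r_0=\log2+D_{\san b}(\frac12\|\frac18)=\log(8/\sqrt7)$. Then $F_1(r)=\log8$ for $r>r_0$. Moreover, $F_2(r)=\infty$ for $r\le\log8$, and $F_2(r)\le r_0$ for $r>\log8$. Hence $F$ equals $\log 8$ on $(r_0,\log8]$ and then drops to at most $r_0$. The optimal trade-off is neither convex nor continuous, even where it is finite.

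\section{A Comparison Inequality for Couplings}\label{sec:comparison}

The following theorem is the main tool for the converse. When $d=1$ and the matrices are indicators, it compares the probabilities of a rectangle under two product distributions.

\begin{theorem}\label{thm:compare}
Let $\pi$ and $\omega$ be distributions on $\cX\times\cY$ with the same marginals and with $\pi\ll\omega$. There is a constant $K=K(\pi,\omega)$ with the following property. Let $1\le k\le n$, let $0\le A_{\bm x},B_{\bm y}\le I$ be matrices of any common size $d$, and put $\phi(\bm x,\bm y)=\tau(A_{\bm x}B_{\bm y})$. Then
\begin{align}
\san E_{\pi^n}[\phi]\ge e^{-k}\quad\Longrightarrow\quad\san E_{\omega^n}[\phi]\ge\exp\{-Kn^{2/3}k^{1/3}\}.
\end{align}
\end{theorem}

We first represent the passage from $\pi$ to $\omega$ as a shift in a cyclic group. Let $q=\max\{2,|\cX|!\}$.

\begin{lemma}\label{lem:cycle}
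There is a random pair of maps $a:\mathbb Z_q\to\cX$ and $b:\mathbb Z_q\to\cY$ such that, for every $u\in\mathbb Z_q$,
\begin{align}
(a(u),b(u))\sim\pi,\qquad(a(u),b(u+1))\sim\omega.
\end{align}
\end{lemma}
\begin{IEEEproof}
On the disjoint union of $\cX$ and $\cY$, give the arc $y\to x$ weight $\pi(x,y)$ and the arc $x\to y$ weight $\omega(x,y)$. Since the marginals agree, these weights form a circulation. It is therefore a sum of simple directed cycles
\begin{align}
\Gamma:\ y_0\to x_0\to y_1\to\cdots\to x_{l-1}\to y_0
\end{align}
with coefficients $c_\Gamma>0$. Here $l=l_\Gamma\le|\cX|$ divides $q$, and $\sum_\Gamma c_\Gamma l_\Gamma=1$.

Choose $\Gamma$ with probability $c_\Gamma l_\Gamma$, and then choose $v\in\mathbb Z_l$ uniformly. Put $a(u)=x_{u+v}$ and $b(u)=y_{u+v}$, with indices modulo $l$. The probability that $(a(u),b(u))=(x,y)$ is the sum of $c_\Gamma$ over the cycles containing $y\to x$, which is $\pi(x,y)$. The second claim follows in the same way from the arcs $x\to y$.
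\end{IEEEproof}

The next lemma shows that an overlap on the diagonal forces an overlap after shifting almost all coordinates. For $J\subseteq[m]$, let $1_J\in\mathbb Z_q^m$ be its indicator vector.

\begin{lemma}\label{lem:det}
Let $0\le A_u,B_u\le I$ be $d\times d$ matrices indexed by $u\in\mathbb Z_q^m$, and put
\begin{align}
\kappa(J)=q^{-m}\sum_u\tau(A_uB_{u+1_J}).
\end{align}
Suppose that $\kappa:=\kappa(\emptyset)>0$, and let $\Delta=q\sqrt{(m/2)\log(2/\kappa)}$. Then, for $0<\lambda\le1$,
\begin{align}\label{eq:det}
\sum_{J\subseteq[m]}\lambda^{m-|J|}\kappa(J)\ge\Big(\frac\kappa2\Big)^2\lambda^\Delta.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\Sigma$ be the $q\times q$ matrix with entries $\Sigma(u,v)=\mathbf 1[v=u+1]$. For $z\in\mathbb C$, define a matrix of size $d'=q^md$ by
\begin{align}
W(z)=\Big(\bigoplus_uA_u^{1/2}\Big)\big((I+z\Sigma)^{\otimes m}\otimes I_d\big)\Big(\bigoplus_uB_u^{1/2}\Big).
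\end{align}
Its block at $(u,u+1_J)$ is $z^{|J|}A_u^{1/2}B_{u+1_J}^{1/2}$, and all other blocks vanish. Hence
\begin{align}
\|W(z)\|_2^2=d'\sum_J|z|^{2|J|}\kappa(J).
\end{align}

The squared singular values of $W(0)$ lie in $[0,1]$ and sum to $d'\kappa$. The number $s$ of those that are at least $\kappa/2$ therefore satisfies $s\ge d'\kappa/2$. Let $V_1$ and $V_2$ be the $d'\times s$ matrices whose orthonormal columns are the corresponding left and right singular vectors. Consider the polynomial
\begin{align}
f(z)=\det\big(V_1^*W(z)V_2\big).
\end{align}
By construction, and by the arithmetic-geometric mean inequality for squared singular values,
\begin{align}\label{eq:amgm}
|f(0)|^{2/s}\ge\frac\kappa2,\qquad
|f(z)|^{2/s}\le\frac{\|W(z)\|_2^2}{s}\le\frac2\kappa\sum_J|z|^{2|J|}\kappa(J).
\end{align}

We next count zeros of $f$. The Fourier basis, which does not depend on $z$, diagonalizes $(I+z\Sigma)^{\otimes m}\otimes I_d$. Its elements are indexed by pairs $(\bm\zeta,i)$, where $\bm\zeta$ is an $m$-tuple of $q$th roots of unity and $i\in[d]$. The corresponding eigenvalue is $\prod_j(1+z\zeta_j)$. By the Cauchy-Binet formula,
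\begin{align}\label{eq:CB}
f(z)=\sum_{|\Xi|=s}c_\Xi\prod_{(\bm\zeta,i)\in\Xi}\ \prod_{j=1}^m(1+z\zeta_j),
\end{align}
where $\Xi$ ranges over sets of $s$ indices and the $c_\Xi$ are constants.

Fix $\Xi$ and a $q$th root of unity $\zeta$. For an index chosen uniformly among all $d'$ indices, the number of $j$ with $\zeta_j=\zeta$ is binomial with parameters $m$ and $1/q$. Let $\bar m$ be the average of this number over $\Xi$. Jensen's inequality and Hoeffding's lemma give, for every $\vartheta>0$,
\begin{align}
e^{\vartheta(m/q-\bar m)}\le\frac{d'}{s}\,e^{m\vartheta^2/8}\le\frac2\kappa\,e^{m\vartheta^2/8}.
\end{align}
Optimizing over $\vartheta$ yields $\bar m\ge(m-\Delta)/q$. Thus every term of \eqref{eq:CB} vanishes at $z=-1/\zeta$ to order at least $s(m-\Delta)/q$. Summing over the $q$ values of $\zeta$, we see that $f$ has at least $s(m-\Delta)$ zeros on the unit circle, counted with multiplicity.

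Jensen's formula on the circle of radius $\rho=\lambda^{-1/2}\ge1$ now gives
\begin{align}
\max_{|z|=\rho}|f(z)|\ge|f(0)|\,\rho^{s(m-\Delta)}.
\end{align}
Together with \eqref{eq:amgm}, this shows that $\frac\kappa2\lambda^{\Delta-m}\le\frac2\kappa\sum_J\lambda^{-|J|}\kappa(J)$, which is \eqref{eq:det}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:compare}]
Choose $c\ge1$ with $\pi\le c\,\omega$, and put $p=e^{-k}$. Let $m=\lceil n^{2/3}k^{1/3}\rceil\le n$, and partition $[n]$ into $m$ intervals of length at most $\ell=\lceil n/m\rceil$. Let $j(i)$ be the index of the interval containing $i$.

Take independent copies $(a_i,b_i)$, $i\in[n]$, of the maps in Lemma \ref{lem:cycle}. For $u\in\mathbb Z_q^m$, put
\begin{align}
\bm a(u)=\big(a_i(u_{j(i)})\big)_{i\in[n]},\qquad \bm b(u)=\big(b_i(u_{j(i)})\big)_{i\in[n]}.
\end{align}
Let $\kappa(J)$ be the quantities of Lemma \ref{lem:det} for the random matrices $A_{\bm a(u)}$ and $B_{\bm b(u)}$.

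For fixed $u$ and $J$, the pair $(\bm a(u),\bm b(u+1_J))$ has independent coordinates. Their distribution is $\omega$ on the intervals indexed by $J$, and $\pi$ elsewhere. Since $\phi\ge0$, it follows that
\begin{align}
\san E[\kappa(\emptyset)]\ge p,\qquad\san E[\kappa(J)]\le c^{\ell(m-|J|)}\,\san E_{\omega^n}[\phi].
\end{align}
As $\kappa(\emptyset)\le1$, the event $\kappa(\emptyset)\ge p/2$ has probability at least $p/2$. Apply \eqref{eq:det} on this event with $\lambda=c^{-\ell}$, and take expectations. This gives
\begin{align}
2^m\,\san E_{\omega^n}[\phi]\ge\frac{p^3}{32}\exp\Big\{-q\ell\sqrt{(m/2)\log(4/p)}\,\log c\Big\}.
\end{align}
Finally, $\ell\le2n/m$ and $\log(4/p)\le3k$. Each of $k$, $m$ and $n\sqrt{k/m}$ is at most $2n^{2/3}k^{1/3}$, and the theorem follows.
\end{IEEEproof}

\section{Proof of the Converse}\label{sec:converse}

We bound a class of schemes in which only the first observation is compressed. A \emph{one-sided scheme of size $M$} is one whose acceptance probability has the form
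\begin{align}\label{eq:onesided}
\Pr[\text{decide }\san H_0\mid\bm x,\bm y]=\sum_{j=1}^M\tau(A^j_{\bm x}B^j_{\bm y}),
\end{align}
where $A^j_{\bm x}\ge0$, $\sum_jA^j_{\bm x}=I$ and $0\le B^j_{\bm y}\le I$. A classical scheme has this form with $d=1$ and $M=M_1$.

A quantum scheme has this form with $M=M_1^2$. To see this, merge the second encoder with the decoder. Generate the common random bits by measuring additional maximally entangled pairs, and teleport the first message \cite{teleport}. The two remaining parties share a single maximally entangled state $\psi$, and the first party sends the outcome of a measurement with $M_1^2$ values. Since $\langle\psi|A\otimes B|\psi\rangle=\tau(A^{\mathsf T}B)$, transposing its measurement operators gives \eqref{eq:onesided}.

\begin{proposition}\label{prop:converse}
Suppose that some $\bar P\in\cF_1$ satisfies $E(\bar P\|P)<r$ and $E(\bar P\|Q)<s$, where $r,s<\infty$. Then there is $R>0$ such that, for all large $n$, no one-sided scheme of size $M\le e^{nR}$ satisfies both $\alpha[T_n]\le e^{-nr}$ and $\beta[T_n]\le e^{-ns}$.
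\end{proposition}
\begin{IEEEproof}
Put $\mu=\bar P_X$. For each $x\in\cX_0$, choose $y_x$ with $(x,y_x)\in\supp P\cap\supp Q$. The distribution $\mu(x)\mathbf 1[y=y_x]$ has finite relative entropy with respect to both $P$ and $Q$. Mix it, with the same small positive weight, into the optimizers of $E(\bar P\|P)$ and $E(\bar P\|Q)$. By convexity, we obtain distributions $\tilde P$ and $\tilde Q$ with common marginals $\mu$ and $\nu$ such that
\begin{align}\label{eq:tilted}
D(\tilde P\|P)<r,\qquad D(\tilde Q\|Q)<s,
\end{align}
and such that $\tilde P(x,y_x)\tilde Q(x,y_x)>0$ whenever $\mu(x)>0$.

Suppose that a scheme satisfies both error bounds. Let $\tilde\alpha$ and $\tilde\beta$ be its error probabilities for testing $\tilde P$ against $\tilde Q$. For $D(\tilde P\|P)<r'<r$,
\begin{align}
\tilde\alpha\le e^{nr'}\alpha[T_n]+\tilde P^n\bigg(\sum_{i=1}^n\log\frac{\tilde P(X_i,Y_i)}{P(X_i,Y_i)}>nr'\bigg).
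\end{align}
The last term is exponentially small by the Chernoff bound, and the same argument applies to $\tilde\beta$. Hence
\begin{align}\label{eq:small}
\tilde\alpha+\tilde\beta\le4e^{-cn}
\end{align}
for a constant $c>0$ that does not depend on the scheme or on $n$.

For a lower bound, define two distributions on $\cX\times\cX$ by
\begin{align}
\pi(x,x')=\mu(x)\mathbf 1[x=x'],\qquad
\omega(x,x')=\sum_{y:\nu(y)>0}\frac{\tilde P(x,y)\tilde Q(x',y)}{\nu(y)}.
\end{align}
All their marginals equal $\mu$, and the term $y=y_x$ shows that $\pi\ll\omega$.

Choose $j$ with $\san E_{\mu^n}[\tau(A^j_{X^n})]\ge1/M$, and drop the superscript $j$. By the Cauchy-Schwarz inequality, $\san E_{\mu^n}[\tau(A_{X^n}^2)]\ge M^{-2}\ge e^{-2nR}$. For $\bm y$ with $\nu^n(\bm y)>0$, put
\begin{align}
C_{\bm y}=\sum_{\bm x}\tilde P^n(\bm x|\bm y)A_{\bm x},\qquad C'_{\bm y}=\sum_{\bm x}\tilde Q^n(\bm x|\bm y)A_{\bm x}.
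\end{align}
If $R\le\frac12$ and $2nR\ge1$, then Theorem \ref{thm:compare} gives
\begin{align}\label{eq:overlap}
\san E_{\nu^n}\big[\tau(C_{Y^n}C'_{Y^n})\big]=\sum_{\bm x,\bm x'}\omega^n(\bm x,\bm x')\,\tau(A_{\bm x}A_{\bm x'})\ge\exp\{-K(2R)^{1/3}n\}.
\end{align}

For any matrices $0\le B,C,C'\le I$, inserting $I=(I-B)+B$ gives
\begin{align}
\|C^{1/2}C'^{1/2}\|_2\le\|C^{1/2}(I-B)\|_2+\|BC'^{1/2}\|_2.
\end{align}
Since $B^2\le B$ and $(I-B)^2\le I-B$, it follows that
\begin{align}
\tau(CC')\le2\tau(C(I-B))+2\tau(C'B).
\end{align}
Keeping only message $j$ in the error probabilities, we have
\begin{align}
\tilde\alpha\ge\san E_{\nu^n}[\tau(C_{Y^n}(I-B_{Y^n}))],\qquad\tilde\beta\ge\san E_{\nu^n}[\tau(C'_{Y^n}B_{Y^n})].
\end{align}
Thus \eqref{eq:overlap} yields $2(\tilde\alpha+\tilde\beta)\ge\exp\{-K(2R)^{1/3}n\}$. If $K(2R)^{1/3}<c$, this contradicts \eqref{eq:small} for large $n$.
\end{IEEEproof}

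\begin{IEEEproof}[Proof of the converse in Theorem \ref{thm:main}]
Consider a zero-rate sequence of quantum schemes with type I exponent at least $r$. If $F_1(r)<s<\infty$, then there are $\bar P\in\cF_1$ and $r'<r$ with $E(\bar P\|P)<r'$ and $E(\bar P\|Q)<s$. For large $n$, we have $\alpha[T_n]\le e^{-nr'}$, so Proposition \ref{prop:converse} gives $\beta[T_n]>e^{-ns}$. Hence $F_{\san q}(r)\le F_1(r)$. Exchanging the encoders gives $F_{\san q}(r)\le F_2(r)$.
\end{IEEEproof}

\section{Positive Distributions}\label{sec:positive}

\subsection{Small Probabilities and Small Rates}

The gain over the marginal types persists when the zeros are replaced by small probabilities, provided that a small positive rate is available. Let $P_\epsilon$ and $Q_\epsilon$ be the mixtures of $P$ and $Q$ with the uniform distribution, the latter having weight $\epsilon$. Let $F_\epsilon(r,R)$ be defined as in \eqref{eq:defF} for $(P_\epsilon,Q_\epsilon)$, with the zero-rate condition replaced by $\limsup_n\frac1n\log M_i\le R$ for $i=1,2$.

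\begin{theorem}\label{thm:robust}
For all $P$, $Q$ and $r>0$,
\begin{align}
G_0(r)\le\lim_{R\downarrow0}\liminf_{\epsilon\downarrow0}F_\epsilon(r,R)\le\lim_{R\downarrow0}\limsup_{\epsilon\downarrow0}F_\epsilon(r,R)\le F(r).
\end{align}
Moreover, $G_0(r)=F(r)$ for all but at most two values of $r$.
\end{theorem}
\begin{IEEEproof}
Fix $R>0$ and $0<\delta<1$. Use the scheme of Section \ref{sec:scheme} for $(P,Q)$, with $P_\epsilon$ in place of $P$ in rule 3 only. Take $\gamma=\delta/4$, a constant $N$, and $h=\lceil\eta n/N\rceil$ with a constant $0<\eta\le\delta/4$. Since $w/N\to0$ as $N\to\infty$, \eqref{eq:length} shows that both rates are at most $R$ if $N$ is large and $\eta$ is small.

Rules 1 and 2 cause an error only if at least $h/2$ pairs fall outside the unperturbed support of the true hypothesis. This has probability at most $2^n\epsilon^{\eta n/(2N)}$, whose exponent tends to infinity as $\epsilon\downarrow0$. Rule 3 contributes a type I exponent of at least $r$. For large $n$, it is reached only for types in $\cF^\delta$, so it contributes a type II exponent of at least
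\begin{align}
\inf\big\{E(\bar P\|Q_\epsilon):\bar P\in\cF^\delta,\ E(\bar P\|P_\epsilon)\le r\big\}.
\end{align}
By compactness and joint lower semicontinuity, the lower limit of this quantity as $\epsilon\downarrow0$ is at least $G_\delta(r)$. Letting $\delta\downarrow0$ proves the first inequality.

For the last inequality, suppose that $F(r)<s<\infty$. Choose $\bar P\in\cF_1\cup\cF_2$ and $r'<r$ with $E(\bar P\|P)<r'$ and $E(\bar P\|Q)<s$. The error probabilities of any scheme under $(P,Q)$ are at most $(1-\epsilon)^{-n}$ times those under $(P_\epsilon,Q_\epsilon)$. Proposition \ref{prop:converse}, or its counterpart for $\cF_2$, therefore gives $F_\epsilon(r,R)\le s-\log(1-\epsilon)$ for all small $R$ and $\epsilon$.

Finally, $G_0$ is the minimum of two convex nonincreasing functions, one for each face. Each is left-continuous except possibly at the left endpoint of the set on which it is finite. The last claim now follows from \eqref{eq:limits}.
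\end{IEEEproof}

\subsection{Second-Order Analysis with Entanglement}

We now allow a wider class of schemes. In an \emph{interactive scheme with $k$ qubits}, the two terminals share an arbitrary finite-dimensional pure state. They exchange $k$ qubits in total, according to a fixed schedule with any number of rounds, and one of them makes the decision.

After teleportation, an \emph{outcome} of the scheme consists of $2k$ classical bits and the decision. For a fixed outcome, each terminal applies a local trace-nonincreasing operation. The probability of that outcome therefore has the form
\begin{align}\label{eq:general}
\phi(\bm x,\bm y)=\langle\psi|A_{\bm x}\otimes B_{\bm y}|\psi\rangle,\qquad0\le A_{\bm x},B_{\bm y}\le I,
\end{align}
where $\psi$ is the shared state together with the pairs used for teleportation.

Let $P$ and $Q$ be positive, let $P^*$ be the optimizer of $E(P\|Q)$, and let $\jmath=\log(P^*/Q)$ be the projected relative entropy density. We use the following facts from \cite{Watanabe}. The distribution $P^*$ is positive. The function $\jmath$ is the sum of a function of $x$ and a function of $y$, and $\san E_P[\jmath]=E(P\|Q)$. Let $V$ be the variance of $\jmath$ under $P$. For $V>0$ and $0<\varepsilon<1$, the Neyman-Pearson-like test, which sends the marginal types, satisfies $\alpha[T_n]\le\varepsilon$ and
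\begin{align}
-\log\beta[T_n]\ge nE(P\|Q)+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).
\end{align}

\begin{theorem}\label{thm:second}
Let $P$ and $Q$ be positive, and let $V>0$ and $0<\varepsilon<1$. There is a constant $K'$ such that, for all large $n$, every interactive scheme with $k$ qubits and $\alpha[T_n]\le\varepsilon$ satisfies
\begin{align}
-\log\beta[T_n]\le nE(P\|Q)+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+K'(k+\log n).
\end{align}
\end{theorem}

The proof uses a sharper comparison, which requires positivity. For rectangles, a bound of this kind follows from reverse hypercontractivity \cite{MOS}; the following argument allows an arbitrary state $\psi$.

\begin{lemma}\label{lem:positive}
Let $\pi$ and $\omega$ be positive distributions with the same marginals. There is a constant $L=L(\pi,\omega)$ such that $\san E_{\omega^n}[\phi]\ge(\san E_{\pi^n}[\phi]/16)^L$ for every $n$ and every $\phi$ of the form \eqref{eq:general}.
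\end{lemma}
\begin{IEEEproof}
We first show that every joint distribution $W$ of the two inputs satisfies
\begin{align}\label{eq:sqrt}
\san E_W[\phi]\le4\sqrt{\bar\phi},
\end{align}
where $\bar\phi$ is the mean of $\phi$ under the product of the marginals of $W$. Let $\sigma$ be the reduced state of the second terminal. Then $\phi(\bm x,\bm y)=\tr(\sigma_{\bm x}B_{\bm y})$ for matrices $0\le\sigma_{\bm x}\le\sigma$. Let $\bar\sigma$ and $\bar B$ be the means of $\sigma_{\bm x}$ and $B_{\bm y}$, so that $\bar\phi=\tr(\bar\sigma\bar B)$.

For $t>0$, let $\Pi$ project onto the eigenspaces of $\bar B$ with eigenvalue greater than $t$, and put $\Pi'=I-\Pi$. From $B_{\bm y}\le2\Pi B_{\bm y}\Pi+2\Pi'B_{\bm y}\Pi'$, we obtain
\begin{align}
\phi(\bm x,\bm y)\le2\tr(\sigma_{\bm x}\Pi)+2\tr(\sigma\Pi'B_{\bm y}\Pi').
\end{align}
Since $\Pi\le\bar B/t$ and $\Pi'\bar B\Pi'\le tI$, the mean of the right side is at most $2\bar\phi/t+2t$. Optimizing over $t$ proves \eqref{eq:sqrt}.

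Let $\mu$ and $\nu$ be the common marginals of $\pi$ and $\omega$. Choose $0<\lambda<1$ smaller than every entry of $\pi$ and $\omega$. Then choose an integer $m$ for which
\begin{align}
\xi=\mu\times\nu+\frac{\pi-\omega}{\lambda m}
\end{align}
is nonnegative; it is a distribution with marginals $\mu$ and $\nu$. Put $\pi_i=\pi+\frac im(\omega-\pi)$. For each $1\le i\le m$, there is a distribution $\chi_i$ with
\begin{align}
\pi_i=\lambda\,\mu\times\nu+(1-\lambda)\chi_i,\qquad\pi_{i-1}=\lambda\,\xi+(1-\lambda)\chi_i.
\end{align}
Condition on the set of coordinates drawn from $\chi_i$ and on their values, and apply \eqref{eq:sqrt} to the remaining coordinates. By Jensen's inequality, $p_i=\san E_{\pi_i^n}[\phi]$ satisfies $p_{i-1}\le4\sqrt{p_i}$, that is, $p_i/16\ge(p_{i-1}/16)^2$. The lemma follows with $L=2^m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:second}]
The sum $Z=\sum_i\jmath(X_i,Y_i)$ is a function of the marginal types. Put $\theta=nE(P\|Q)+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+K_0$. By the Berry-Esseen theorem, a sufficiently large constant $K_0$ ensures that $P^n(Z\le\theta)\ge\varepsilon+n^{-1/2}$ for large $n$. Thus, with $P^n$-probability at least $n^{-1/2}$, the scheme accepts $\san H_0$ and $Z\le\theta$.

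Some accepting outcome and some pair of marginal types with $Z\le\theta$ therefore occur together with $P^n$-probability
\begin{align}
p\ge n^{-1/2}\,4^{-k}(n+1)^{-|\cX|-|\cY|}.
\end{align}
Multiply the operators of this outcome by the indicators of the two types. The resulting function $\phi$ still has the form \eqref{eq:general}. Lemma \ref{lem:positive}, with $\pi=P$ and $\omega=P^*$, gives
\begin{align}
\beta[T_n]\ge\san E_{Q^n}[\phi]=\san E_{P^{*n}}[e^{-Z}\phi]\ge e^{-\theta}(p/16)^L.
\end{align}
Taking logarithms completes the proof.
\end{IEEEproof}

\begin{remark}
Interactive schemes with $o(n)$ qubits also cannot exceed $F_{\mathtt{HK}}(r)$, for $r>0$, in two cases: when $P$ and $Q$ are positive, and when $P\ll Q$ and the shared state is maximally entangled. To see this, suppose that $E(\bar P\|P)<r$ and $E(\bar P\|Q)<s$. In the first case, mix both optimizers with the same small amount of the uniform distribution. In the second, mix a small amount of the optimizer for $P$ into that for $Q$. This gives $\tilde P\ll\tilde Q$ with equal marginals, satisfying \eqref{eq:tilted}. Some outcome has probability $e^{-o(n)}$ under $\tilde P^n$, and hence also under $\tilde Q^n$, by Lemma \ref{lem:positive} or Theorem \ref{thm:compare}. It is an error under one of the two, so \eqref{eq:small} fails. The argument then ends as in Section \ref{sec:converse}.
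\end{remark}

\section{Conclusion and Discussion}\label{sec:conclusion}

We determined the zero-rate exponent trade-off with two encoders for all memoryless sources on finite alphabets. Up to vanishing frequencies, the marginal types fall into two classes. If both sequences contain decisive symbols, the decoder can identify the hypothesis without error. If one of them contains none, then no zero-rate message improves on the exponents given by the types, even with quantum communication and maximally entangled states.

Three questions are not settled here. First, we have not shown that $n^{2/3}$ bits, or any power of $n$, are necessary. A lower bound of this kind would mean that the growth rate of the messages, whose effect on the second-order term was pointed out in \cite{Watanabe}, matters at the first order well beyond logarithmic lengths. Second, in the presence of zeros, our converse requires the shared states to be maximally entangled, because Lemma \ref{lem:det} counts dimensions. Third, the determinant argument is specific to two parties, and the problem with three or more encoders remains open for general supports.

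\end{document}
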